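# Likelihood Pacing: Order-Optimal Measurement Schedules for Robust Quickest Change Detection in Slotted Mixing Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—When network measurements are independent, an adaptive probe can meet any false alarm requirement, at a fixed detection delay, with a bounded measurement frequency. We ask what a probe should do when they are dependent. We work in slotted time, with any number of measurements per slot, and with stationary pre- and post-change processes that are independent of each other and satisfy a lower mixing condition. We show that one rule serves all such models: measure at a rate proportional to the current likelihood ratio. For a fixed delay constraint and a totally bounded uncertainty set, this rule matches the measurement costs and false alarm rate of every probe up to constant factors, with arbitrarily little extra delay. For finite uncertainty sets, we also find the exact delay threshold above which the frequency can stay bounded. Below it, the minimal frequency grows as an iterated logarithm of the false alarm period in models with finitely many hidden states (at feasible, non-critical delays), and as a power of that period in a scalar Gaussian model.**

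## I. Introduction

A network probe that watches one-way delay must report a lasting degradation quickly, avoid false alarms, and send few packets while the network is healthy. Lindståhl, Proutiere and Johnsson [1], [2] showed that these goals conflict less than one might expect. Their algorithm RoME-QCD measures sparsely until it becomes suspicious, and then settles the matter with a burst of measurements. For a fixed delay constraint $\beta$, its pre-change measurement frequency stays bounded as the required time $\gamma$ between false alarms grows.

This guarantee rests on independence. In a real network, the packets of a burst meet the same queue and the same channel. A burst may then prove that the network is congested now, and say little about whether the congestion will last. The conclusion of [1] leaves open what becomes of measurement schedules when the dependence between measurements varies with their spacing.

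Under dependence, the value of a measurement depends on all earlier measurement times and outcomes, and there is in general no recursive statistic on which to place thresholds. One might expect every model to need its own schedule. We show that, up to constant factors, it does not.

We study a slotted model of quickest change detection (QCD) with any number of measurements per slot. The pre- and post-change processes are stationary, independent of each other, and satisfy a lower mixing condition. Dependence within a slot is arbitrary. Our contributions are as follows.

1. We introduce *likelihood pacing*, in which the wait before the next measurement is inversely proportional to the likelihood ratio. For fixed $\beta$ and a totally bounded uncertainty set, it matches the pre- and post-change measurement costs of any probe up to a factor independent of $\gamma$. It gives up a constant factor in false alarm rate and an arbitrarily small amount of delay. With an upper mixing condition, a separation condition and a screening step, the frequency guarantee is also uniform in $\beta$ (Theorem 1).
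2. For finite uncertainty sets, we identify the critical delay above which the frequency can stay bounded as $\gamma\to\infty$, and below which it cannot (Theorem 2).
3. We determine how the minimal frequency grows in two families of models (Theorems 3 and 4). In particular, benign congestion episodes that look like the change, however rare, rule out a bounded frequency at every fixed delay.

## II. Related work

Lorden [4] formulated the worst-case delay that we use, and built detectors by launching a one-sided test at every time step. We borrow that construction. Lai [5] and Fuh [6] developed asymptotic optimality theory for dependent observations and hidden Markov models, with every observation available at no cost. Unnikrishnan et al. [7] introduced the minimax robust formulation with least favorable distributions.

Controlling the sampling rate is an old idea. Assaf [8] found the optimal rate for a Brownian motion in a Bayesian setting. Assaf and Ritov [9] used instantaneous sequential tests separated by idle periods, and Yakir [10] used dynamic sampling to bound the probability of ever raising a false alarm. Banerjee and Veeravalli [11] skip observations according to the undershoot of the CUSUM statistic. Robust versions of that approach are given by Hou et al. [12] and by Lubenia and Banerjee [13]. These works, like [1] and [2], assume independent observations or increments.

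The closest work on dependent measurements is that of Lindståhl et al. [3], who study measurement-efficient detection in Markovian on-off models of spectrum occupancy. Our results require no Markov structure. We know of no earlier schedule that is proved to compete in measurement frequency with all adaptive schedules over a general class of dependent processes.

Our mixing conditions are variants of one-sided $\psi$-mixing [14]. The parsing in Section V-A is the cross parsing of Ziv and Merhav [15]. Iterated logarithms, and exponents involving $2^k-1$, are familiar from learning with $k$ rounds of adaptivity [16], [17]. Our probes are fully adaptive, and the rounds arise from the dependence.

## III. Monitoring changes with dependent measurements

### A. QCD framework

Slot $t\in\mathbb Z$ holds a sequence $Y_t=(X_{t,1},X_{t,2},\dots)$ with values in a standard Borel space. Here $X_{t,i}$ is the outcome of the $i$-th measurement in the slot, should it be taken. We call $(t,i)$ a *cell* and order cells lexicographically.

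A *probe* starts in slot $0$. In each slot it reads finitely many cells in order, possibly none, and then decides whether to raise an alarm. Each decision may use all earlier outcomes and fresh random numbers. The probe keeps running after an alarm.

Without a change, $(Y_t)$ has a known stationary law $P$. If a change occurs in slot $\nu\ge0$, then $(Y_t)_{t\ge\nu}$ is independent of the past and follows an unknown stationary law $Q$ from an uncertainty set $\mathcal P_0$. If all cells are i.i.d., this is the measurement model of [1] on a time grid.

**Assumption 1.** *There are $c\in(0,1]$ and an integer $\Delta\ge0$ for which the following hold.*

*(a) There is $G\in\sigma(Y_t:t<0)$ with $P(G)\ge c$ such that $P(E\cap E')\ge cP(E)P(E')$ for all $E\subseteq G$ in $\sigma(Y_t:t<0)$ and all $E'\in\sigma(Y_t:t\ge0)$.*

*(b) Every $Q\in\mathcal P_0$ satisfies $Q(E\cap E')\ge cQ(E)Q(E')$ for all $E\in\sigma(Y_t:t<0)$ and $E'\in\sigma(Y_t:t\ge\Delta)$.*

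In words, the network has some chance of forgetting its past. This holds for:

- independent slots, with any dependence inside a slot;
- slots modulated by a finite hidden Markov chain with positive transition probabilities;
- any stationary process that is replaced by an independent copy with probability $c$ in each slot.

**Assumption 2.** *On every finite set of cells, the marginals of $\mathcal P_0$ are totally bounded in total variation.*

This holds if $\mathcal P_0$ is finite. It holds for every $\mathcal P_0$ if measurements take finitely many values.

### B. Performance metrics and trade-offs

*False alarm rate and pre-change measurement frequency:* These are the limits superior, as $n\to\infty$, of $1/n$ times the expected number of alarms, respectively measurements, in slots $0,\dots,n-1$ under $P$.

*Worst case detection delay:* Let $\sigma_\nu$ be the first alarm slot at or after $\nu$, and let $\mathcal F_\nu$ be the probe's history before slot $\nu$. The delay is
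$$\sup_{\nu\ge0,\;Q\in\mathcal P_0}\operatorname{ess\,sup}\;\mathbb E_{\nu,Q}[\sigma_\nu-\nu\mid\mathcal F_\nu].$$

*Post-change measurement cost:* This is the same expression with $\sigma_\nu-\nu$ replaced by the number of measurements in slots $\nu,\dots,\sigma_\nu$.

**Definition 1.** *A probe is $(\gamma,\beta,\mathcal P_0)$-compliant if its false alarm rate is at most $1/\gamma$ and its delay is at most $\beta$. We write $f^*(\gamma,\beta)$ for the infimum of the frequency over such probes, and set $f^*=\infty$ if there is none.*

Two conventions differ from [1]. We condition the delay on the whole history, as Lorden does. We also use long-run rates. For independent measurements, restarting a probe after each alarm turns an average run length $\gamma$ into the rate $1/\gamma$.

## IV. Analysis and Algorithms

### A. The price of a measurement

An *$H$-slot test* acts like a probe on slots $0,\dots,H-1$ and ends at its first alarm. It may use a random seed independent of the data. We write $D$ for its alarm slot, with $D=\infty$ if there is none, and $N$ for its number of measurements.

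Fix a reference law $\bar Q$. Let $\Lambda\in[0,\infty]$ be the likelihood ratio of $\bar Q$ against $P$ for the cells read so far. A measurement taken under $\bar Q$ at likelihood ratio $\Lambda$ contributes $1/\Lambda$ to the expected cost under $P$, so we regard $1/\Lambda$ as its price. Algorithm 1 has a budget $B$ in each slot and buys every measurement it can afford. In the terms of [1], it waits $1/(B\Lambda)$ slots before each measurement and restarts its clock at slot boundaries.

**Algorithm 1** Paced test

> **Input:** reference law $\bar Q$, horizon $H$, budget $B$, threshold $A$, cap $\bar n\le\infty$
> **Initialization:** $\Lambda:=1$
> **for** $t=0,\dots,H-1$ **do**
>   $\kappa:=0$, $i:=0$
>   **while** $\Lambda<A$ and $\kappa+1/\Lambda\le B$ and $i+1\le\bar n$ **do**
>     $\kappa:=\kappa+1/\Lambda$, $i:=i+1$
>     Read $X_{t,i}$ and set $\Lambda$ to the likelihood ratio of all cells read so far.
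>   **end while**
>   **if** $\Lambda\ge A$ **then** raise an alarm and stop.
> **end for**

The next lemma is the core of the paper. It needs neither stationarity nor mixing.

**Lemma 1.** *Let $P$ and $\bar Q$ be arbitrary laws. Under $P$, the paced test takes at most $B$ measurements per slot in expectation, and raises an alarm with probability at most $1/A$. Moreover, if any other $H$-slot test $(D',N')$ is run on the same data, then*
$$\bar Q(D>D')\le\frac{\mathbb E_P[N']}{B}+A\,P(D'<\infty)+\bar Q(N'>\bar n).\tag{1}$$

The reason is that extra observations do not raise the average price of a given measurement. With high probability, the paced test can therefore afford every cell that its competitor reads, without knowing the competitor. All proofs are in Appendix A.

### B. The paced probe

The *paced probe* launches a copy of Algorithm 1 every $\ell$ slots and raises an alarm whenever a copy does. Each copy multiplies $B$ and $A$ by its own uniform random number $U\in[1,2]$, which serves only to avoid ties. Each copy computes $\Lambda$ from the cells that it requested. A cell requested by several copies is measured once.

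For guarantees that are uniform in $\beta$, we use one more assumption.

**Assumption 3.** *We have $P(E\cap E')\le c^{-1}P(E)P(E')$ for all $E\in\sigma(Y_t:t<0)$ and $E'\in\sigma(Y_t:t\ge\Delta)$. In addition, for each $\delta>0$, some event $V$ depending on finitely many cells has $P(V)\le\delta$ and $Q(V)\ge1-\delta$ for all $Q\in\mathcal P_0$.*

For example, all three assumptions hold if $P$ and the finitely many laws in $\mathcal P_0$ are distinct finite-state hidden Markov models with positive transition probabilities. The event $V$ then comes from the ergodic theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$. There is a constant $C$, depending only on $\varepsilon$ and $c$, with the following property. Suppose that some $(\gamma,\beta,\mathcal P_0)$-compliant probe has frequency at most $f\in(0,\infty)$ and post-change cost at most $m\in(0,\infty]$. Put $\bar\beta=\beta+\Delta+1$.*

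*(i) There is a paced probe, with $\bar Q$ a finite mixture of laws in $\mathcal P_0$, that is $(\gamma/C,\,\beta+\varepsilon\bar\beta,\,\mathcal P_0)$-compliant. Its frequency is at most $C\bar\beta f$, and its post-change cost is at most $C\bar\beta m$.*

*(ii) If Assumption 3 also holds, the same compliance is attained with frequency at most $C'(f+1/\bar\beta)$, by allowing a screening step before each copy. The constant $C'$ depends only on $\varepsilon$ and the model. Furthermore, $1/\bar\beta\le24f/c^2$ whenever $\gamma\ge24\bar\beta/c^2$.*

Part (i) addresses the regime of [1], where $\beta$ is fixed and $\gamma\to\infty$. Whatever growth in $\gamma$ any schedule achieves, pacing achieves too, with the stated slack in the constraints. The mixture $\bar Q$ plays the role of a least favorable distribution, and no stochastic boundedness or moment condition is needed. Part (ii) also covers models in which the delay must grow with $\gamma$.

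### C. When the frequency stays bounded

We next determine when the bounded frequency of RoME-QCD survives dependence. Fix $Q\in\mathcal P_0$. Let $\Lambda_i^{n,h}$ be the likelihood ratio of $Q$ against $P$ for the first $n$ cells of each of the slots $0,\dots,h-1$, together with the first $i$ cells of slot $h$. Define
$$\zeta_Q=\min\Big\{h\ge0:\ \sum_{i\ge0}\frac1{\Lambda^{n,h}_i}<\infty\ \text{ for some }n\ge0\Big\},$$
with $\min\emptyset=\infty$. This is the first slot in which an infinite burst has a finite price.

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal P_0$ be finite, and put $\beta_c=\max_{Q\in\mathcal P_0}\mathbb E_Q[\zeta_Q]$. If $\beta>\beta_c$, then $\sup_\gamma f^*(\gamma,\beta)<\infty$. If $\beta<\beta_c$, then $f^*(\gamma,\beta)\to\infty$ as $\gamma\to\infty$.*

For i.i.d. cells and $P\notin\mathcal P_0$, the likelihood ratio grows exponentially, so $\beta_c=0$, in agreement with [1]. In general, it is not enough that a long burst identifies the change with certainty. It must do so fast enough for the series to converge.

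## V. Evaluation on two network models

We now compute the growth of $f^*$. Throughout this section $\beta$ is fixed, $\gamma\to\infty$, and implied constants may depend on the model and on $\beta$. We write $L_1=\log\gamma$ and $L_{k+1}=\log L_k$.

Both models satisfy Assumption 2. Applying Theorem 1 with $C\gamma$ and a slightly smaller $\beta$ therefore shows that the paced probe attains all the upper bounds below.

### A. Finitely many hidden states

Suppose that, under $P$ and each $Q\in\mathcal P_0$, there is a stationary sequence of hidden states $Z_t$ in a fixed finite set. It need not be Markov. Given the states, the cells are independent with $X_{t,i}\sim p_{Z_t}$. The distributions $p_z$ are fixed and distinct, and their pairwise Kullback-Leibler divergences are finite.

Call a finite word of states *normal* if it has positive probability under $P$. Cut the post-change states greedily into longest normal words:
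$$T_0=0,\qquad T_{j+1}=\min\{t\ge T_j:\ Z_{T_j}\cdots Z_t\text{ is not normal}\}.$$
Let $d_k=\sup_{Q\in\mathcal P_0}\mathbb E_Q[T_k]$ and $d_\infty=\lim_kd_k$.

**Theorem 3.** *In this model, under Assumption 1:*

*(i) if $\beta<d_1$, no compliant probe exists for large $\gamma$;*

*(ii) if $d_k<\beta<d_{k+1}$ for some $k\ge1$, then $f^*(\gamma,\beta)=\Theta(L_k)$;*

*(iii) if $\beta>d_\infty$, then $f^*(\gamma,\beta)=O(1)$.*

Thus, away from the critical delays, no other growth rate occurs in these models.

As an example, let the network be either idle or congested. Before the change, each idle slot is followed by an i.i.d. number of congested slots, with support $\{0,\dots,d\}$ and $d\ge1$. After the change, the network stays congested. Assumption 1 holds with $G=\{Z_{-1}=\text{idle}\}$, and $T_k=kd$. Hence
$$f^*(\gamma,\beta)=\Theta(L_k)\qquad\text{for }kd<\beta<(k+1)d,\quad k\ge1 .$$
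No fixed delay gives a bounded frequency, however rare the episodes are. On the other hand, every additional $d$ slots of delay replace the order of the frequency by its logarithm.

### B. Gaussian jitter

Let each measurement be a vector of $r$ metrics, $X_{t,i}=\theta_t+\xi_{t,i}$, with independent noise $\xi_{t,i}\sim\mathcal N(0,I_r)$. Before the change, the levels $\theta_t$ are i.i.d. $\mathcal N(0,I_r)$. After the change they stick at a known value $\theta^*$, as when a buffer saturates. Assumption 1 holds with $c=1$ and $\Delta=0$.

**Theorem 4.** *In this model, let $k-1<\beta<k$ for an integer $k\ge1$. Then*
$$f^*(\gamma,\beta)=\begin{cases}\Theta\big(\gamma^{1/(2^k-1)}\big),&r=1,\\ L_k^{1+o(1)},&r=2,\\ O(1),&r\ge3.\end{cases}$$

In every dimension, one infinite burst would reveal the change with certainty. But the price of its $i$-th measurement is roughly $i^{-r/2}$, which is summable only for $r\ge3$.

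### C. Discussion

The theorems determine orders of growth. Their constants are large and have not been optimized, and we report no experiments. The mixture $\bar Q$ in Theorem 1 comes from a fixed-point argument, and the probe must be able to evaluate likelihood ratios.

The model also has limits. Measurements do not affect later slots, and their number per slot is unbounded, as in the bursts of [1]. Assumption 1 excludes some natural processes, such as a Gaussian autoregressive hidden state without restarts. We do not treat the boundary cases $\beta=\beta_c$ and $\beta=d_k$, $k\le\infty$.

## VI. Conclusion

For slotted processes satisfying our mixing and uncertainty-set conditions, measuring at a rate proportional to the likelihood ratio is order-optimal, with a small slack in the constraints. The dependence structure decides what this rule costs: the frequency may be bounded, an iterated logarithm of $\gamma$, or a power of $\gamma$. Sharp constants, and a version of Lemma 1 without a time grid, remain open.

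## Appendix A: Proofs

### A. Proof of Lemma 1

For a finite set $S$ of cells, let $\Lambda_S=\bar q_S/p_S$ be the ratio of the marginal densities of $\bar Q$ and $P$ with respect to a common measure, with $0/0=0$. If an event $E$ is determined by the seeds and the cells in $S$, then
$$\mathbb E_{\bar Q}[\mathbf 1_E/\Lambda_S]=P(E,\Lambda_S>0),\qquad \bar Q(E,\Lambda_S<A)\le A\,P(E).\tag{2}$$
Now let $S$ be the random set of cells that the paced test reads before a given cell, or by the end of a given slot. The event $\{S=s\}$ is determined by the cells in $s$. Summing over $s$ extends (2) to events determined by the seeds and by the paced test's observations up to that point.

Let $\Lambda_{t,i}$ be the likelihood ratio of the cells that the paced test reads before $(t,i)$. It reads $(t,i)$ only if $\Lambda_{t,i}>0$. By (2),
$$\sum_iP\big(\text{reads }(t,i)\big)=\mathbb E_{\bar Q}\Big[\sum_i\frac{\mathbf 1\{\text{reads }(t,i)\}}{\Lambda_{t,i}}\Big]\le B.$$
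Likewise, with $\Lambda$ the final likelihood ratio, $P(D<\infty)=\mathbb E_{\bar Q}[\mathbf 1\{D<\infty\}/\Lambda]\le1/A$.

To prove (1), let $E_{t,i}$ be the event that the competitor reads $(t,i)$, and that the paced test reads every earlier cell that the competitor reads. This event is determined by the competitor's seed and the paced test's observations before $(t,i)$. Indeed, one can run the competitor on those observations until it asks for a missing cell or reaches $(t,i)$. By (2), the variable $W=\sum_{t,i}\mathbf 1_{E_{t,i}}/\Lambda_{t,i}$ satisfies
$$\mathbb E_{\bar Q}[W]\le\sum_{t,i}P(E_{t,i})\le\mathbb E_P[N'].\tag{3}$$

On $\{D>D'\}$, the paced test has $\Lambda<A$ throughout slots $0,\dots,D'$. We split this event into two cases.

*Case 1: the competitor reads a cell that the paced test does not.* Let $(t,i)$ be the first such cell. Then $t\le D'$, and $E_{t,1},\dots,E_{t,i}$ all hold. The paced test read $(t,1),\dots,(t,i-1)$ and declined $(t,i)$. So either $i>\bar n$, which gives $N'>\bar n$, or $\sum_{j\le i}1/\Lambda_{t,j}>B$, which gives $W>B$. By (3), this case has $\bar Q$-probability at most $\bar Q(N'>\bar n)+\mathbb E_P[N']/B$.

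*Case 2: the paced test reads every cell that the competitor reads.* The intersection of this case with $\{D'=t\}$ is determined by the seed and the paced test's observations through slot $t$, and $\Lambda<A$ at that point. By (2), its $\bar Q$-probability is at most $A\,P(D'=t)$. Summing over $t$ completes the proof. □

### B. From probes to tests and back

**Lemma 2.** *Let Assumption 1(a) hold. Suppose that a $(\gamma,\beta,\mathcal P_0)$-compliant probe has frequency at most $f\in(0,\infty]$ and post-change cost at most $m$. Then, for every $H$, there is an $H$-slot test with*
$$\mathbb E_P[N]\le F:=\frac{2Hf}{c^2},\qquad P(D<\infty)\le\alpha:=\frac{2H}{c^2\gamma},$$
*and with $\mathbb E_Q[D\wedge H]\le\beta$ and $\mathbb E_Q[N]\le m$ for all $Q\in\mathcal P_0$.*

*Proof.* Choose $n$ so large that, under $P$, the expected numbers of measurements and alarms in the first $n+H$ slots are at most $2fn$ and $2n/\gamma$. Let $G_t$ be the event $G$ shifted to slot $t$.

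The test draws $t$ uniformly from $\{0,\dots,n-1\}$, and draws a simulated past $(Y_s)_{s<t}$ from $P(\cdot\mid G_t)$. It runs the probe on that past, which costs no measurements. It then presents the $H$ real slots to the probe as slots $t,\dots,t+H-1$, and stops at the first alarm among them.

If the real slots have law $Q$, the probe experiences a change at $t$. The law of its simulated history is absolutely continuous with respect to that of its true history. The essential suprema in Section III-B therefore give the two bounds under $Q$.

If the real slots have law $P$, the simulated past and the real future have the product law $P(\cdot\mid G_t)\otimes P$. By Assumption 1(a), this law is at most $c^{-2}P$ on rectangles, and hence on all events. Average over $t$. Each slot lies in at most $H$ of the $n$ windows, which gives the two bounds under $P$. □

**Lemma 3.** *Let Assumption 1(b) hold. Take an $H$-slot test with $N$ bounded, $\mathbb E_P[N]\le F$ and $P(D<\infty)\le\alpha$. Suppose that $\mathbb E_Q[D\wedge H]\le b$ for all $Q\in\mathcal P_0$, where $b>0$ and $H\ge\lceil2b\rceil$. Launching an independent copy every $\ell$ slots gives a probe with frequency at most $F/\ell$, false alarm rate at most $\alpha/\ell$, and delay at most*
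$$\ell-1+b+\frac{2bw}{cH},\qquad w=\Delta+\ell+\lceil2b\rceil.$$

*Proof.* The two rates follow from the stationarity of $P$.

Let $s\le\nu+\ell-1$ be the first launch at or after $\nu$. This copy sees the law $Q$, independently of $\mathcal F_\nu$. It fails to raise an alarm with probability at most $b/H$.

Divide the time from $s+H$ onwards into periods of length $w$. A period beginning at $u$ contains a launch in $[u+\Delta,u+\Delta+\ell)$, together with the first $\lceil2b\rceil$ slots of that copy. By Markov's inequality, the copy raises an alarm in these slots with probability at least $1/2$. By Assumption 1(b), it does so with probability at least $c/2$ given everything before $u$.

After a failure, the expected number of periods needed is thus at most $2/c$. Hence the delay is at most $\ell-1+\mathbb E_Q[D\wedge H]+(b/H)(2w/c)$. □

Taking $\ell=1$ gives the form used for Theorems 2–4. Given $0<b<\beta$, fix $H$ large enough, independently of $\gamma$. Then any such test with $\alpha\le1/\gamma$ shows that $f^*(\gamma,\beta)\le F$.

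### C. Proof of Theorem 1

*Parameters.* Set
$$H=\Big\lceil\frac{15\bar\beta}{c\varepsilon}\Big\rceil,\quad \ell=\Big\lceil\frac{\varepsilon\bar\beta}4\Big\rceil,\quad\delta=\frac{c\varepsilon^2}{512},\quad b=\beta+\frac{\varepsilon\bar\beta}4 .$$
Then $H\le16\bar\beta/(c\varepsilon)$, so that $H/\ell\le64/(c\varepsilon^2)$ and $\beta+8\delta H\le b$. Let $(D',N')$ be the test of Lemma 2, with its bounds $F$ and $\alpha$, and set
$$B=F/\delta,\qquad A=\delta/(2\alpha),\qquad\bar n=m/\delta .$$
For any finite mixture $\bar Q$ of laws in $\mathcal P_0$, apply Lemma 1 given $U$, with budget $UB$ and threshold $UA$. Each term in (1) is at most $\delta$. Therefore
$$\mathbb E_{\bar Q}[D\wedge H]\le\beta+3\delta H.\tag{4}$$

*Choice of the mixture.* Each measurement costs more than $1/(2A)$, so the paced test reads at most $4AB$ cells per slot. It thus depends on a finite set of cells that does not vary with $\bar Q$. By Assumption 2, choose $Q_1,\dots,Q_J\in\mathcal P_0$ such that every $Q\in\mathcal P_0$ is within total variation distance $\delta$ of some $Q_j$ on these cells.

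For $\rho$ in the probability simplex, put $\pi_j=(1-\delta)\rho_j+\delta/J$. Let $u_j(\rho)=\mathbb E_{Q_j}[D\wedge H]$ for the paced test with $\bar Q=\sum_l\pi_lQ_l$.

Each $u_j$ is continuous. To see this, fix densities of $P,Q_1,\dots,Q_J$ on each subset $S$ of the cells. Under $Q_j$, almost surely, each $\Lambda_S$ is either infinite for all $\rho$ or a positive continuous function of $\rho$. The test compares finitely many such quantities, and sums of their reciprocals, with $UA$ and $UB$. At a fixed $\rho$, ties have probability zero, so $D$ is almost surely constant near $\rho$. Bounded convergence gives continuity.

Since $\pi_j\ge(1-\delta)\rho_j$ and $0\le u_j\le H$, inequality (4) gives $\sum_j\rho_ju_j(\rho)\le\beta+4\delta H$. So every $\rho$ lies in the closed set $\{u_j\le\beta+4\delta H\}$ for some $j$ with $\rho_j>0$. By the Knaster-Kuratowski-Mazurkiewicz lemma [18], closed subsets of the simplex with this covering property have a common point. For the mixture at that point, the choice of $Q_1,\dots,Q_J$ gives
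$$\sup_{Q\in\mathcal P_0}\mathbb E_Q[D\wedge H]\le\beta+5\delta H\le b.\tag{5}$$

*Part (i).* Apply Lemma 3. We have $b\le5\bar\beta/4$ and $w\le3\bar\beta$, so the delay is at most
$$\frac{\varepsilon\bar\beta}4+b+\frac{\varepsilon\bar\beta}2=\beta+\varepsilon\bar\beta .$$
By Lemma 1, the false alarm rate is at most $1/(A\ell)=4H/(c^2\delta\ell\gamma)\le C/\gamma$. The frequency is at most $2HB/\ell=4H^2f/(c^2\delta\ell)\le C\bar\beta f$.

Since the copies share cells, the probe reads at most $\bar n$ cells per slot. Its post-change cost is therefore at most $\bar n(\beta+\varepsilon\bar\beta+1)\le2\bar\beta m/\delta$.

*Part (ii).* Take the event $V$ of Assumption 3 for our $\delta$. Suppose that it depends on the first $n_0$ cells of $h_0$ consecutive slots. Put $g=h_0+\Delta$ and $R=\lceil\log_2\bar\beta\rceil$. If $Rg>\delta H$, then $\bar\beta$ is bounded in terms of $g$ and $\varepsilon$, and part (i) suffices. Assume therefore that $Rg\le\delta H$.

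The screening step checks $V$ on $R$ blocks, which start $g$ slots apart. It abandons the copy as soon as $V$ has failed in more than half of the blocks checked so far. If the copy survives, the paced test starts $Rg$ slots after the launch.

The maximal ergodic inequality says that the running averages of a stationary nonnegative sequence with mean $\mu$ ever exceed $x$ with probability at most $\mu/x$. So under each $Q\in\mathcal P_0$, the copy is abandoned with probability at most $2\delta$. By (5), its alarm slot, truncated at $H+Rg$, has mean at most
$$Rg+\beta+5\delta H+2\delta H\le b.$$
Screening does not increase the false alarm probability. Lemma 3 thus gives the same compliance as before.

Under $P$, surviving $j$ blocks requires $V$ to hold in at least $j/2$ of them. By Assumption 3 and $\delta\le c/16$, this has probability at most $2^j(\delta/c)^{j/2}\le2^{-j}$. Screening therefore takes at most $2n_0h_0$ measurements in expectation. By Assumption 3 again, the paced test takes at most $c^{-1}2^{-R}\cdot2HB$ in expectation. The frequency is at most
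$$\frac1\ell\Big(2n_0h_0+\frac{2HB}{c\bar\beta}\Big)\le C'\Big(\frac1{\bar\beta}+f\Big).$$

For the last claim, apply Lemma 2 with horizon $\lceil2\bar\beta\rceil\le3\bar\beta$. The resulting test raises an alarm under $Q$ with probability at least $1/2$. Whether it measures at all, and what it does if it does not, depend only on its seed. Hence
$$\tfrac12\le P(D<\infty)+P(N\ge1)\le\frac{6\bar\beta}{c^2\gamma}+\frac{6\bar\beta f}{c^2}.$$
If $\gamma\ge24\bar\beta/c^2$, this gives $1/\bar\beta\le24f/c^2$. □

### D. Proof of Theorem 2

*Case $\beta>\beta_c$.* Fix $b\in(\beta_c,\beta)$ and a large $H$, as after Lemma 3. For each $Q\in\mathcal P_0$, $h<H$ and $n\le n^*$, define a subtest with reference law $Q$. It reads $n$ cells in each slot before $h$, and then follows Algorithm 1 in slot $h$, without a cap.

By (2), each subtest has expected cost at most $Hn^*+B$ and alarm probability at most $1/A$ under $P$. If $\sum_i1/\Lambda_i^{n,h}\le B$, the budget never stops it and $\Lambda_i^{n,h}\to\infty$. It then raises an alarm in slot $h$, whatever the value of $A$.

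Run all subtests in parallel. By the definition of $\zeta_Q$, we can choose $n^*$ and $B$, independently of $A$, such that for all $Q\in\mathcal P_0$,
$$Q(\zeta_Q<H,\ D>\zeta_Q)\le(b-\beta_c)/H .$$
Then $\mathbb E_Q[D\wedge H]\le b$. Let $A$ be $\gamma$ times the number of subtests. Lemma 3 now bounds $f^*(\gamma,\beta)$ independently of $\gamma$.

*Case $\beta<\beta_c$.* Since $f^*$ is nondecreasing in $\gamma$, it suffices to refute that $f^*(\gamma,\beta)<f<\infty$ for all $\gamma$. Choose $Q$, $H$ and $\delta>0$ such that $\mathbb E_Q[\zeta_Q\wedge H]>\beta+2\delta H$, and put $B=2Hf/(c^2\delta)$.

Let $D_A$ be the alarm slot of the uncapped paced test with reference law $Q$, budget $B$ and threshold $A$. For each $A$, Lemmas 1 and 2 with a sufficiently large $\gamma$ give $\mathbb E_Q[D_A\wedge H]\le\beta+2\delta H$.

Now run the same rule without a threshold. Let $D_\infty$ be the first slot in which it reads infinitely many cells, and end the run there. Under $Q$, a likelihood ratio that becomes infinite almost surely stays infinite, and all further measurements in that slot are free. So before slot $D_\infty$, the run takes finitely many values of $\Lambda$, all finite. Hence $\liminf_{A\to\infty}D_A\wedge H\ge D_\infty\wedge H$, and Fatou's lemma gives
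$$\mathbb E_Q[D_\infty\wedge H]\le\beta+2\delta H .$$

We obtain a contradiction by showing that $\zeta_Q\le D_\infty$ almost surely. Fix $n$ and $h<H$. Let $E_i$ be the event that the run reads at most $n$ cells in each slot before $h$, and reads $(h,i+1)$. This event is determined by the cells defining $\Lambda^{n,h}_i$. By (2), and the cost computation in the proof of Lemma 1,
$$\sum_{i\ge0}\mathbb E_Q\big[\mathbf 1_{E_i}/\Lambda_i^{n,h}\big]\le\sum_{i\ge0}P(E_i)\le B .$$
So $\sum_i1/\Lambda^{n,h}_i<\infty$ almost surely on $\bigcap_iE_i$. As $n$ varies, these intersections cover $\{D_\infty=h\}$. □

### E. Proof of Theorem 3

*Lower bounds.* Let $k\ge0$ and $\beta<d_{k+1}$. Choose $Q$, $H$ and $\delta>0$ such that
$$\mathbb E_Q[T_{k+1}\wedge H]>\beta+(k+1)\delta H .$$
Given a compliant probe with frequency at most $f$, take the test of Lemma 2, with its bounds $F$ and $\alpha$. It satisfies $Q(D<T_{k+1}\wedge H)>(k+1)\delta$.

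Write $P_v$ for the law of the first $H$ slots given the state word $v$. There is a word $v$ with
$$P_v(D<s_{k+1})>(k+1)\delta,\tag{6}$$
where $s_j=T_j\wedge H$ is determined by $v$. Let $N_j$ count the measurements before slot $s_j$.

We claim that there is $a>0$, depending only on $H$, $\delta$ and the model, with the following property. For $j\le k$, $n\ge0$, and every event $E$ determined by the run before slot $s_{j+1}$,
$$P_v(E,\ N_j\le n)\ge\delta\quad\Longrightarrow\quad P(E)\ge e^{-a(n+1)}.\tag{7}$$

The part of $v$ on $[s_j,s_{j+1})$ is normal or empty. By stationarity, some normal word $y$ of length $H$ agrees with $v$ there. We have $P\ge p_{\min}P_y$, where $p_{\min}$ is the least probability of a normal word of length $H$.

The event $E'=E\cap\{N_j\le n\}$ is determined by the seed, the slots in $[s_j,s_{j+1})$, and the first $\lfloor n\rfloor$ cells of each earlier slot. On these variables, the divergence $\mathrm{KL}(P_v\|P_y)$ is at most $HKn$, where $K=\max_{z,z'}\mathrm{KL}(p_z\|p_{z'})$. The data processing inequality gives
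$$P_v(E')\log\frac1{P_y(E')}\le HKn+\log2,$$
and (7) follows.

Define $n_0=0$ and $n_{j+1}=Fe^{a(n_j+1)}$ for $j<k$. We may assume that $F<\infty$ when $k\ge1$. Markov's inequality gives $P(N_{j+1}>n_{j+1})<e^{-a(n_j+1)}$. By (7),
$$P_v(N_{j+1}>n_{j+1},\ N_j\le n_j)<\delta .$$
Since $N_0=0$, we get $P_v(N_k>n_k)\le k\delta$. By (6), $P_v(D<s_{k+1},\,N_k\le n_k)\ge\delta$. A last use of (7) gives $\alpha\ge e^{-a(n_k+1)}$, that is,
$$n_k\ge a^{-1}\log\gamma-O(1).$$

For $k=0$ this bounds $\gamma$ and proves (i). For $k\ge1$, we may suppose that $F\le L_k$, since otherwise the lower bound holds already. Then $\log F\le L_{k+1}$, and the relation $n_j=a^{-1}\log(n_{j+1}/F)-1$ gives successively
$$n_k=\Omega(L_1),\quad n_{k-1}=\Omega(L_2),\quad\dots,\quad n_1=\Omega(L_k).$$
Since $n_1=Fe^a$, we conclude that $f=\Omega(L_k)$.

*Upper bound in (ii).* The $p_z$ are distinct and finitely many. By Hoeffding's inequality, there are $a_0,C_0>0$ such that the state of a slot can be estimated from $n$ fresh cells with error probability at most $C_0e^{-a_0n}$. Fix $b\in(d_k,\beta)$ and a large $H$. For $j=1,\dots,k$, put $m_j=\lceil2L_{k+1-j}/a_0\rceil$.

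The test has levels $1,\dots,k$ and starts at level $1$. At level $j$, it estimates the state of each successive slot from $m_j$ fresh cells. As soon as the word of level-$j$ estimates is not normal, it starts level $j+1$ in the same slot, or raises an alarm if $j=k$.

Under $P$, leaving level $j$ requires an estimation error at that level. This has probability at most $HC_0L_{k-j}^{-2}$, where $L_0=\gamma$. The false alarm probability is therefore $O(\gamma^{-2})$, and the expected cost is at most
$$Hm_1+\sum_{j=1}^{k-1}H^2C_0\,m_{j+1}L_{k-j}^{-2}=O(L_k).$$
Under $Q$, all estimates are correct with probability $1-o(1)$, uniformly in $Q$. In that case $D\wedge H=T_k\wedge H$. So $\mathbb E_Q[D\wedge H]\le b$ for large $\gamma$, and Lemma 3 applies.

*Part (iii).* Let $T_\infty$ be the first slot whose state, as a one-letter word, is not normal. Then $T_j\le T_\infty$, and $T_{j+1}>T_j$ whenever $T_j<T_\infty$. Hence $T_j\uparrow T_\infty$ and $d_\infty=\sup_Q\mathbb E_Q[T_\infty]$. Fix $b\in(d_\infty,\beta)$ and a large $H$.

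In each slot, estimate the state from fresh batches of sizes $m_0,2m_0,4m_0,\dots$, and leave the slot at the first normal estimate. Raise an alarm when a batch of size at least $2L_1/a_0$ gives an estimate that is not normal.

Under $P$, the false alarm probability is $O(\gamma^{-2})$. The expected cost per slot is at most $m_0+\sum_{j\ge0}2^{j+1}m_0C_0e^{-a_02^jm_0}$, which does not depend on $\gamma$. Under $Q$, the test fails in slot $T_\infty$ with probability at most $\sum_{j\ge0}C_0e^{-a_02^jm_0}$. For a large fixed $m_0$, this is below $(b-d_\infty)/H$, and Lemma 3 applies. □

### F. Proof of Theorem 4

Within one slot, let $S_i=\sum_{j\le i}(X_{t,j}-\theta^*)$. Integrating out $\theta_t$ shows that the likelihood ratio of its first $i$ cells is
$$\lambda_i=K(1+i)^{r/2}\exp\Big(-\frac{|S_i-\theta^*|^2}{2(1+i)}\Big),\qquad K=e^{|\theta^*|^2/2}.\tag{8}$$
Likelihood ratios multiply across slots. Under $Q$, the sequence $S_i$ is a standard Gaussian random walk.

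*Case $r\ge3$.* The law of the iterated logarithm gives $\sum_i1/\lambda_i<\infty$ almost surely under $Q$. So $\beta_c=0$, and Theorem 2 applies.

*Lower bounds for $r\le2$.* Apply Lemma 2 with $H=k$. The test raises an alarm under $Q$ with probability at least $3\delta:=1-\beta/k$. By Lemma 1, the uncapped paced test with $B=F/\delta$ and $A=\delta/\alpha=\Theta(\gamma)$ then raises an alarm within $k$ slots with positive probability.

Suppose that it enters a slot with $\Lambda=x$ and reads $n$ cells. By (8), the budget implies $\sum_{i<n}(1+i)^{-r/2}\le KBx$, and it leaves the slot with $\Lambda\le Kx(1+n)^{r/2}$. The sum is at least $\sqrt n$ for $r=1$, and at least $\log(1+n)$ for $r=2$. Hence $A\le x_k$, where $x_0=1$ and
$$x_{j+1}=Kx_j(1+KBx_j)\quad(r=1),\qquad x_{j+1}=Kx_je^{KBx_j}\quad(r=2).$$

For $r=1$, induction gives $x_k=O((1+B)^{2^k-1})$. For $r=2$, we have $\log x_{j+1}=O((1+B)x_j)$, and taking logarithms $k$ times gives $L_k=O(1+B)$. Since $B$ is a constant multiple of $f$, both lower bounds follow.

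*Upper bounds for $r\le2$.* Fix $b\in(k-1,\beta)$ and a large $H$. A *check of length $n$* reads up to $n$ cells of a slot. It fails and stops as soon as $|S_i|^2>iu_i$, and passes otherwise. Here
$$u_i=u\,(1+\log(n/i))\quad(r=1),\qquad u_i=u\log\log n\quad(r=2),$$
for a constant $u$ and $n\ge16$.

Under $Q$, the Gaussian maximal inequality bounds the probability that $|S_i|^2>ix$ for some $i\in(n'/2,n']$ by $2re^{-x/(4r)}$. Sum this over $n'=n,n/2,n/4,\dots$ with $n'\ge1$. For a large fixed $u$, a check then fails with probability at most $(b-k+1)/(kH)$, uniformly in $n$.

Under $P$, the vector $S_i$ is Gaussian with covariance $i(i+1)I_r$. Bounding its density gives $P(|S_i|^2\le iu_i)\le(u_i/i)^{r/2}$. A check therefore passes with probability at most $(u_n/n)^{r/2}$, and its expected cost is at most $1+\sum_{i<n}(u_i/i)^{r/2}$. This cost is $O(\sqrt n)$ for $r=1$, and $O(\log n\log\log n)$ for $r=2$.

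The test performs checks of lengths $n_0,\dots,n_{k-1}$ in slots $0,\dots,k-1$. It gives up at the first failure and raises an alarm if all checks pass. Thus $\mathbb E_Q[D\wedge H]\le b$.

For $r=1$, take $n_j=\lceil M^{2^{j+1}}\rceil$. Under $P$, the first $j$ checks all pass with probability $O(M^{-(2^j-1)})$. So each slot contributes $O(M)$ to the expected cost, and the false alarm probability is $O(M^{-(2^k-1)})$. Let $M$ be a large constant times $\gamma^{1/(2^k-1)}$.

For $r=2$, take $n_{k-1}=\lceil\gamma^2\rceil$ and $n_j=\lceil(\log n_{j+1})^2\rceil$. The false alarm probability is $o(1/\gamma)$. Slot $j+1$ contributes $O(n_j^{-1/2}\log n_j\log\log n_j)=O(1)$ to the expected cost. Slot $0$ contributes $O(L_kL_{k+1})=L_k^{1+o(1)}$.

In both cases, Lemma 3 completes the proof. □
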